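\documentclass[a4paper,12pt]{article}
\usepackage[left=3cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{algorithm}[definition]{Algorithm}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rv}{\mathcal{R}}
\newcommand{\retr}{\mathrm{R}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\ball}{\overline{B}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for a Nonmonotone Descent Method over
Submanifolds under the Kurdyka--{\L}ojasiewicz Property}
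\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanzow and Lehmann proved convergence of the entire sequence, with rates, for a
nonmonotone subgradient method on submanifolds under the
Kurdyka--{\L}ojasiewicz property. We give a short, self-contained proof under
the same assumptions. It rests on one observation: taken over two consecutive
iterations, the reference values of the linesearch satisfy a
Kurdyka--{\L}ojasiewicz-type inequality of their own. Convergence follows from
this inequality by telescoping, and the rates follow by inserting a power
function.
\end{abstract}

\section{Introduction}

This note is concerned with the problem
\begin{equation}\label{eq:prob}
  \min_{x\in\M}\varphi(x)
\end{equation}
on an embedded submanifold $\M$ of a Euclidean space $\E$. The function
$\varphi$ may be nonsmooth, but has to admit local quadratic upper models. The
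motivating examples are the upper-$\mathcal C^2$ functions, see \cite{ACPT}.
For \eqref{eq:prob}, Kanzow and Lehmann \cite{KL26} study a subgradient method
whose linesearch uses the mean-rule of Zhang and Hager \cite{ZH}: trial points
are compared with a weighted average $\Rv_k$ of the function values seen so
far. Their main result \cite[Theorems~4.4 and~4.5]{KL26} says that the
Kurdyka--{\L}ojasiewicz (KL) property at a single accumulation point forces
the entire sequence to converge, at a rate determined by the KL exponent.

The obstacle in proving this is that the KL inequality concerns
$\varphi(x^k)$, whereas the quantity that decreases is $\Rv_k$. Qian, Tao, Pan
and Qi \cite{QTPQ} overcame it by splitting the indices according to whether
$\varphi(x^k)\le\Rv_{k+m}$, for a sufficiently long window $m$. Their argument
was localized in \cite{KL24}, and it is the one used in \cite{KL26}. It
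estimates sums over windows, absorbs error terms into a double sum, and proves
the resulting bound by a joint induction with the localization of the iterates.
A different splitting is used in \cite{JW24}. Another approach, taken in
\cite{CHGG} for a different method, imposes the KL property on an auxiliary
function.

We compare $\varphi(x^k)$ with the midpoint between $\Rv_{k-1}$ and the limit
value. Below the midpoint, the averaging removes a fixed fraction of the gap
$s_{k-1}:=\Rv_{k-1}-\varphi(x^*)$. Above it, the KL inequality applies at a
level comparable to $s_{k-1}$. In both cases,
\begin{equation}\label{eq:intro}
  \psi'(s_{k-1})\sqrt{s_{k-1}-s_{k+1}}\ \ge\ 1
\end{equation}
for an explicit concave function $\psi$. This bounds each step by a telescoping
difference, with no error term. The window, the double sums, the absorption and
the joint induction all disappear, and the rates need no second application of
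the KL property.

Some ingredients have precedents. The separate treatment of low and high
function values goes back to \cite{QTPQ}. For power-type desingularization
functions, a two-step recursion equivalent to \eqref{eq:intro} up to constants
appears in the rate proof of \cite[Theorem~A.4]{KL26}, where it is derived after
convergence has been established. For the max-rule, Jia and Wang
\cite[Proposition~5.1]{JW27} avoid index partitions by bounding a step by the
square root of the decrease over several iterations. The passage from a
telescoping bound to convergence and rates is classical for monotone methods
\cite{AMA,AB,ABS}. Our contribution is to prove \eqref{eq:intro} for an
arbitrary desingularization function, before convergence is known, and to base
the whole analysis on it.

Section~\ref{sec:back} fixes the setting. Section~\ref{sec:alg} states the
method and derives the estimates that do not involve the KL property.
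Section~\ref{sec:KL} proves the main result, and Section~\ref{sec:final} closes
with some remarks. No result of \cite{KL26} or of the other works just
mentioned is used in the proofs.

Notation: The closed ball of radius $\rho$ about $x\in\E$ is $\ball_\rho(x)$.
Tangent spaces carry the inner product of $\E$. Given $\varphi:\M\to\R$, we let
$\Phi$ be equal to $\varphi$ on $\M$ and to $+\infty$ on $\E\setminus\M$. This
is the function $\varphi+\delta_\M$ of \cite{KL26}.

\section{Background Material}\label{sec:back}

\subsection{Subdifferentials and the KL Property}

For $x\in\M$, the \emph{regular subdifferential} $\hat\partial\Phi(x)$ consists
of all $v\in\E$ with
\[
  \varphi(y)\ge\varphi(x)+\langle v,y-x\rangle+o(\|y-x\|)
  \quad\text{as } y\to x \text{ in }\M .
\]
The \emph{limiting subdifferential} $\partial\Phi(x)$ consists of all limits of
sequences $v^j\in\hat\partial\Phi(y^j)$ with $y^j\to x$ in $\M$ and
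$\varphi(y^j)\to\varphi(x)$, see \cite{RW}. By a diagonal argument, such a limit
also lies in $\partial\Phi(x)$ if merely $v^j\in\partial\Phi(y^j)$. This
property is called \emph{robustness}.

\begin{definition}\label{def:KL}
Let $\Phi$ be lower semicontinuous at $x^*\in\M$, with
$\partial\Phi(x^*)\ne\emptyset$. Then $\Phi$ has the \emph{KL property} at
$x^*$ if there are $\eta\in(0,\infty)$, a neighborhood $U\subseteq\E$ of $x^*$,
and a continuous concave $\chi:[0,\eta]\to[0,\infty)$ with $\chi(0)=0$, of class
$\mathcal C^1$ with $\chi'>0$ on $(0,\eta)$, such that
\begin{equation}\label{eq:KL}
  \chi'\big(\Phi(x)-\Phi(x^*)\big)\,\dist\big(0,\partial\Phi(x)\big)\ge1
\end{equation}
whenever $x\in U$ and $0<\Phi(x)-\Phi(x^*)<\eta$. One calls $\chi$ a
\emph{desingularization function}.
\end{definition}

\subsection{The Descent Property on Submanifolds}

Throughout, $\M$ is a smooth embedded submanifold of $\E$. In particular, $\M$
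is locally closed, and the orthogonal projector $P_x$ onto the tangent space
$T_x\M$ depends continuously on $x$. We fix a \emph{retraction}, that is, a
$\mathcal C^2$ map $T\M\to\M$, $(x,\xi)\mapsto\retr_x(\xi)$, with
$\retr_x(0)=x$ and $D\retr_x(0)=\mathrm{id}$. The \emph{projectional
subdifferential} is $\partial_\M\varphi(x):=P_x\,\partial\Phi(x)$, and $x$ is
\emph{stationary} if $0\in\partial_\M\varphi(x)$.

The following condition, which is \cite[Assumption~2.10]{KL26}, is in force for
the rest of the note.

\begin{assumption}\label{as:descent}
The mapping $\partial_\M\varphi$ is locally bounded. Each $\bar x\in\M$ has a
neighborhood $V$ in $\M$ and constants $\kappa,r>0$ such that
\begin{equation}\label{eq:descent}
  \varphi(\retr_x(\xi))\le\varphi(x)+\langle w,\xi\rangle+\kappa\|\xi\|^2
\end{equation}
for all $x\in V$, $w\in\partial_\M\varphi(x)$ and $\xi\in T_x\M$ with
$\|\xi\|\le r$.
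\end{assumption}

We need two elementary facts. The first is known, see
\cite[Equation~(2.2)]{KL26}. The second saves us from assuming that $\varphi$
is continuous.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\partial_\M\varphi(x)\subseteq\partial\Phi(x)$ for all $x\in\M$.
\item If $\Phi$ has the KL property at $x^*\in\M$, then $\varphi$ is continuous
at $x^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vector $v-P_xv$ is normal to $\M$ at $x$, so
$\langle v-P_xv,y-x\rangle=o(\|y-x\|)$ as $y\to x$ in $\M$. Hence
$v\in\hat\partial\Phi(x)$ implies $P_xv\in\hat\partial\Phi(x)$. Now pass to
limits, using the continuity of $x\mapsto P_x$.

(b) By Definition~\ref{def:KL}, $\varphi$ is lower semicontinuous at $x^*$ and
$\partial_\M\varphi(x^*)\ne\emptyset$. By the inverse function theorem, each
$y\in\M$ near $x^*$ can be written as $\retr_{x^*}(\xi)$, with $\xi\to0$ as
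$y\to x^*$. Thus \eqref{eq:descent} at $x=x^*$ gives upper semicontinuity.
\end{proof}

\section{Descent Method and Basic Estimates}\label{sec:alg}

We restate \cite[Algorithm~3.3]{KL26}, including the conditions on the search
directions from \cite[Assumption~3.1]{KL26}.

\begin{algorithm}[Kanzow--Lehmann]\label{alg}
Fix $x^0\in\M$, $a,b>0$, $0<\tau_{\min}\le\tau_{\max}<\infty$,
$\sigma,\beta\in(0,1)$ and $\pmin\in(0,1]$. Put $\Rv_0:=\varphi(x^0)$, and
repeat for $k=0,1,2,\dots$:
\begin{enumerate}
\item Pick $w^k\in\partial_\M\varphi(x^k)$. If $w^k=0$, stop; then $x^k$ is
stationary.
\item Pick $d^k\in T_{x^k}\M\setminus\{0\}$ with
\begin{equation}\label{eq:dir}
  \langle w^k,d^k\rangle\le-a\|d^k\|^2,\qquad \|w^k\|\le b\|d^k\|.
\end{equation}
\item Start from any $\tau_k\in[\tau_{\min},\tau_{\max}]$ and, as long as
necessary, multiply it by $\beta$ to achieve
\begin{equation}\label{eq:ls}
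  \varphi(\retr_{x^k}(\tau_kd^k))\le\Rv_k+\sigma\tau_k\langle w^k,d^k\rangle .
\end{equation}
\item Put $x^{k+1}:=\retr_{x^k}(\tau_kd^k)$ and
$\Rv_{k+1}:=(1-p_{k+1})\Rv_k+p_{k+1}\varphi(x^{k+1})$ with some
$p_{k+1}\in[\pmin,1]$.
\end{enumerate}
\end{algorithm}

From \eqref{eq:dir}, \eqref{eq:ls} and the update in Step~4, we read off that
$\varphi(x^k)\le\Rv_k$ and
\begin{equation}\label{eq:dec}
  \Rv_k-\Rv_{k+1}\ \ge\ \pmin\big(\Rv_k-\varphi(x^{k+1})\big)
  \ \ge\ \pmin\sigma a\tau_k\|d^k\|^2\ >\ 0
\end{equation}
for all $k$. From now on, $\{x^k\}$ is an infinite sequence generated by
Algorithm~\ref{alg}. The usual backtracking argument, as in \cite{BAC}, shows
that the decrease \eqref{eq:dec} locally controls both the step and the
subgradient.

\begin{lemma}\label{lem:local}
For every $\bar x\in\M$, there are $\rho,L>0$ such that
\begin{equation}\label{eq:local}
  \max\big\{\|x^{k+1}-x^k\|,\ \|w^k\|\big\}\le L\sqrt{\Rv_k-\Rv_{k+1}}
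  \qquad\text{whenever } x^k\in\ball_\rho(\bar x).
\end{equation}
\end{lemma}

\begin{proof}
Take $V,\kappa,r$ from Assumption~\ref{as:descent}. Choose $\rho,G>0$ such that
$B:=\M\cap\ball_\rho(\bar x)$ is a compact subset of $V$ on which
$\partial_\M\varphi$ is bounded by $G$. Let $x^k\in B$. Then $\|d^k\|\le G/a$ by
\eqref{eq:dir}. For $0<\tau\le\hat\tau:=\min\{ra/G,\,(1-\sigma)a/\kappa\}$, the
inequalities \eqref{eq:descent} and \eqref{eq:dir} give
\[
  \varphi(\retr_{x^k}(\tau d^k))
  \le\varphi(x^k)+\tau\langle w^k,d^k\rangle+(1-\sigma)\tau a\|d^k\|^2
  \le\Rv_k+\sigma\tau\langle w^k,d^k\rangle .
\]
So the linesearch ends with
$\tau_k\ge\underline\tau:=\min\{\tau_{\min},\beta\hat\tau\}$. (For
$\bar x=x^k$, this also shows that Step~3 is always finite.) By \eqref{eq:dec},
\[
  \|d^k\|\le(\pmin\sigma a\underline\tau)^{-1/2}\sqrt{\Rv_k-\Rv_{k+1}} .
\]
Let $\alpha$ be the maximum of $\|D\retr_x(\xi)\|$ on the compact set
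$\{(x,\xi)\in T\M\mid x\in B,\ \|\xi\|\le\tau_{\max}G/a\}$. The mean value
inequality yields $\|x^{k+1}-x^k\|\le\alpha\tau_{\max}\|d^k\|$. Since also
$\|w^k\|\le b\|d^k\|$, the claim follows.
\end{proof}

\begin{proposition}\label{prop:values}
Let $x^*\in\M$ be an accumulation point of $\{x^k\}$ at which $\varphi$ is
continuous. Then $\Rv_k\to\varphi(x^*)$, $\varphi(x^k)\to\varphi(x^*)$, and
$x^*$ is stationary.
\end{proposition}

\begin{proof}
Let $x^k\to_Kx^*$ along a subsequence. The decreasing sequence $\{\Rv_k\}$ has
a finite limit, because $\Rv_k\ge\varphi(x^k)\to_K\varphi(x^*)$. By
\eqref{eq:dec}, $\Rv_k-\varphi(x^{k+1})\to0$. Hence $\{\varphi(x^k)\}$ has the
same limit, which must be $\varphi(x^*)$. Lemma~\ref{lem:local} now gives
$w^k\to_K0$. Lemma~\ref{lem:basic}(a) and robustness imply
$0\in\partial\Phi(x^*)$, so $0\in\partial_\M\varphi(x^*)$.
\end{proof}

\section{Convergence and Rates under the KL Property}\label{sec:KL}

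In this section, $x^*\in\M$ is an accumulation point of $\{x^k\}$ at which
$\Phi$ has the KL property, with data $\eta,U,\chi$. By
Lemma~\ref{lem:basic}(b), Proposition~\ref{prop:values} and \eqref{eq:dec}, the
gaps
\[
  s_k:=\Rv_k-\varphi(x^*)
\]
decrease strictly to zero; in particular, they are positive. Take $\rho,L$ from
Lemma~\ref{lem:local} for $\bar x=x^*$, and shrink $\rho$ so that
$\ball_\rho(x^*)\subseteq U$. Define
\begin{equation}\label{eq:psi}
  \psi(t):=\sqrt{\frac{8t}{\pmin}}+2L\,\chi\Big(\frac t2\Big),
  \qquad\text{so that}\qquad
  \psi'(t)=\sqrt{\frac{2}{\pmin t}}+L\,\chi'\Big(\frac t2\Big).
\end{equation}
The function $\psi$ is continuous, increasing and concave on $[0,\eta]$, and
$\psi(0)=0$. The next lemma is the only place where the inequality
\eqref{eq:KL} is used.

\begin{lemma}\label{lem:key}
If $k\ge1$, $x^k\in\ball_\rho(x^*)$ and $s_{k-1}<\eta$, then
\begin{equation}\label{eq:key}
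  \psi'(s_{k-1})\sqrt{s_{k-1}-s_{k+1}}\ \ge\ 1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $f:=\varphi(x^k)-\varphi(x^*)$ and note that $f\le s_k<\eta$. If
$f\le s_{k-1}/2$, then the first inequality in \eqref{eq:dec} gives
\[
  s_{k-1}-s_{k+1}\ \ge\ s_{k-1}-s_k\ \ge\ \pmin(s_{k-1}-f)\ \ge\
  \pmin s_{k-1}/2 ,
\]
so the first summand of $\psi'$ alone yields \eqref{eq:key}. If $f>s_{k-1}/2$,
then \eqref{eq:KL} applies at $x^k$. Since $w^k\in\partial\Phi(x^k)$ and
$\chi'$ is nonincreasing, \eqref{eq:local} gives
\[
  1\ \le\ \chi'(f)\,\|w^k\|\ \le\ L\,\chi'(s_{k-1}/2)\sqrt{s_{k-1}-s_{k+1}} ,
\]
so the second summand alone yields \eqref{eq:key}.
\end{proof}

We obtain the convergence result \cite[Theorem~4.4]{KL26}, together with a
bound on the length of the tails of the sequence.

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{as:descent} hold, and let $\{x^k\}$ be generated by
Algorithm~\ref{alg}. If $\Phi$ has the KL property at an accumulation point
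$x^*\in\M$, then $x^*$ is stationary and $x^k\to x^*$. Moreover, there is an
index $k_0$ such that, for all $k\ge k_0$, inequality \eqref{eq:key} holds and
\begin{equation}\label{eq:tail}
  \|x^k-x^*\|\le\sum_{j=k}^\infty\|x^{j+1}-x^j\|\le2L\,\psi(s_{k-1}).
\end{equation}
\end{theorem}

\begin{proof}
Stationarity follows from Proposition~\ref{prop:values}. Since $x^*$ is an
accumulation point and $s_k\to0$, we can choose $k_0\ge1$ with
\[
  s_{k_0-1}<\eta\qquad\text{and}\qquad
  \|x^{k_0}-x^*\|+2L\,\psi(s_{k_0-1})\le\rho .
\]
For $j\ge k_0$ with $x^j\in\ball_\rho(x^*)$, we apply \eqref{eq:local},
\eqref{eq:key} and the concavity of $\psi$, in this order:
\begin{align*}
  \|x^{j+1}-x^j\|\le L\sqrt{s_{j-1}-s_{j+1}}
  &\le L\,\psi'(s_{j-1})\,(s_{j-1}-s_{j+1})\\
  &\le L\big(\psi(s_{j-1})-\psi(s_{j+1})\big).
\end{align*}
Hence, if $k_0\le k\le l$ and $x^k,\dots,x^l\in\ball_\rho(x^*)$, then
\begin{equation}\label{eq:sum}
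  \sum_{j=k}^{l}\|x^{j+1}-x^j\|\le L\big(\psi(s_{k-1})+\psi(s_k)\big)
  \le2L\,\psi(s_{k-1}).
\end{equation}
For $k=k_0$, this implies $x^{l+1}\in\ball_\rho(x^*)$ by the choice of $k_0$.
So the iterates never leave the ball after $k_0$, and \eqref{eq:key} and
\eqref{eq:sum} hold for all $l\ge k\ge k_0$. Thus $\{x^k\}$ has finite length
and converges to its accumulation point $x^*$. Letting $l\to\infty$ gives
\eqref{eq:tail}.
\end{proof}

The rates of \cite[Theorem~4.5]{KL26} are contained in \eqref{eq:key} and
\eqref{eq:tail}. As in the standing hypothesis of \cite[Section~4]{KL26} and in
\cite[Theorem~A.4]{KL26}, the KL property is that of $\Phi$.

\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:conv}, let $\chi(t)=ct^\theta$ with $c>0$
and $\theta\in(0,1]$.
\begin{enumerate}[label=(\alph*)]
\item For $\theta\ge1/2$, there is $q\in(0,1)$ with
$\Rv_k-\varphi(x^*)=O(q^{k/2})$ and $\|x^k-x^*\|=O(q^{k/4})$. Thus both
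sequences converge R-linearly.
\item For $\theta<1/2$, we have
\[
  \Rv_k-\varphi(x^*)=O\big(k^{-\frac1{1-2\theta}}\big)
  \qquad\text{and}\qquad
  \|x^k-x^*\|=O\big(k^{-\frac\theta{1-2\theta}}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\nu:=\min\{\theta,1/2\}$. By \eqref{eq:psi}, there is $C>0$ with
$\psi(t)\le Ct^\nu$ and $\psi'(t)\le Ct^{\nu-1}$ on $(0,\eta)$. For $k\ge k_0$,
the estimates \eqref{eq:key} and \eqref{eq:tail} therefore give
\begin{equation}\label{eq:rec}
  s_{k-1}-s_{k+1}\ge C^{-2}s_{k-1}^{2-2\nu},
  \qquad \|x^k-x^*\|\le2LC\,s_{k-1}^\nu .
\end{equation}
By the second inequality, it is enough to prove the rates for $s_k$.

(a) Here $\nu=1/2$, so $0<s_{k+1}\le q\,s_{k-1}$ with $q:=1-C^{-2}$. This forces
$q\in(0,1)$ and $s_k=O(q^{k/2})$.

(b) Here $2-2\nu=1+\gamma$ with $\gamma:=1-2\theta>0$. The convexity of
$t\mapsto t^{-\gamma}$ and \eqref{eq:rec} yield
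\[
  s_{j+1}^{-\gamma}-s_{j-1}^{-\gamma}
  \ \ge\ \gamma\,s_{j-1}^{-\gamma-1}(s_{j-1}-s_{j+1})\ \ge\ \gamma C^{-2}
  \qquad(j\ge k_0).
\]
Summing over $j=k_0,\dots,k-1$ gives
$2s_k^{-\gamma}\ge s_k^{-\gamma}+s_{k-1}^{-\gamma}\ge\gamma C^{-2}(k-k_0)$, and
so $s_k=O(k^{-1/\gamma})$.
\end{proof}

\section{Final Remarks}\label{sec:final}

Compared with the classical proof for monotone methods, the mean-rule requires
only two changes. The decrease is measured over two iterations, however small
$\pmin$ is, and the desingularization function is rescaled and enlarged by a
square root. As in \cite{KL26}, we need no compactness of $\M$, no a priori
bound on the iterates, and no global Lipschitz constant.

The manifold and the linesearch affect Section~\ref{sec:KL} only through
$s_k\downarrow0$, $\varphi(x^k)\le\Rv_k$, the first inequality in
\eqref{eq:dec}, and the fact that $L\sqrt{\Rv_{k-1}-\Rv_{k+1}}$ bounds both
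$\|x^{k+1}-x^k\|$ and $\dist(0,\partial\Phi(x^k))$ when $x^k$ is near $x^*$. The
proofs of convergence and of the rates therefore apply to any mean-rule method
with these properties. In particular, the subgradient at $x^k$ may also be
controlled by the decrease in the preceding iteration, as is typical of
proximal methods.

\end{document}
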